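# Sketching Multi-Way Associations at Unknown Offsets: Sampling, Its Limits, and the Arithmetic Kakeya Problem

Claude

*Autonomous unpublished manuscript*

*A small sample can tell us how often several words occur in the same place. It is much harder to tell how often they occur at given distances, if the distances are revealed only after each word has been sketched. Fix the number of words $m$, and allow additive error $\epsilon N$ on $N$ positions, where $\epsilon$ is a small constant depending on $m$. We show that sampling is then optimal up to one word: for every family of offsets, any sketch for $m$-way counts yields a sampling scheme for $(m-1)$-way counts that is only $O(\log N)$ times larger. Arbitrary offsets require $\Omega(N^{1-1/(m-1)})$ bits per word. For evenly spaced words, the optimal exponent tends to 1 with $m$ if and only if the arithmetic Kakeya conjecture holds. The loss of one word cannot be removed in general. For three words at arbitrary offsets, sampling needs $\Omega(N^{2/3})$ bits, and we construct a sketch of $O(N^{0.58})$ bits.*

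## 1. Introduction

Li and Church (2007), building on Broder (1997), estimate two-way and multi-way associations from a short sketch of each word. Their method works because the samples are coordinated. All words use the same random ordering of the documents, so the samples overlap as much as possible.

Many associations involve position as well. A collocation consists of words in a certain order and at certain distances (Church and Hanks 1990; Smadja 1993). If the distances are fixed in advance, we can shift the postings and sample as before. If they arrive with the query, the samples no longer line up.

How large must the sketches be in that case? And is sampling still the right way to build them?

### 1.1 Positional Postings, Offsets, and Sketches

Positions form a finite abelian group $G$ of order $N$. For a text read cyclically, $G=\mathbb Z_N$. Word $i$ has postings $P_i\subseteq G$. Given offsets $\delta=(\delta_1,\dots,\delta_m)\in G^m$, the association is

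$$a(\delta)=\bigl|\{j\in G:\ j+\delta_i\in P_i \text{ for all } i\}\bigr|. \tag{1}$$

A family $\mathcal D\subseteq G^m$ lists the offsets that may be queried.

A **sketch of size $k$** consists of a shared random string $\rho$, encoders $K_i(P_i,\rho)\in\{0,1\}^k$, and an estimator $\hat a(K_1,\dots,K_m,\delta,\rho)$. The encoders are arbitrary functions, but they see neither the other words nor $\delta$. A word that may fill any slot stores all $m$ encodings.

The sketch is **$\epsilon$-accurate** if, for all postings and each $\delta\in\mathcal D$,

$$\Pr_\rho\bigl(|\hat a-a(\delta)|\le\epsilon N\bigr)\ge 0.9.$$

We write $s_\epsilon(\mathcal D)$ for the smallest size of such a sketch.

### 1.2 Sampling Over Positions

Sets $S_1,\dots,S_m\subseteq G$ **cover** $\delta$ if some $j$ satisfies $j+\delta_i\in S_i$ for all $i$. Let $\tau(\mathcal D)$ be the smallest value of $\sum_i|S_i|$ among sets that cover every $\delta\in\mathcal D$.

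A cover gives a sampling scheme. Choose a uniform $u\in G$, and let word $i$ record which positions of $S_i+u$ it occupies. For any query, we can then decide whether one uniformly random position $j+u$ is counted in (1). We repeat this $\lceil 3/\epsilon^2\rceil$ times and scale up. Chebyshev's inequality gives

$$s_\epsilon(\mathcal D)\le\lceil 3/\epsilon^2\rceil\,\tau(\mathcal D). \tag{2}$$

### 1.3 An Example

Suppose three words are evenly spaced, with an unknown gap $d\in\{1,\dots,5\}$. The obvious choice of positions, $0$, $d$ and $2d$ for each $d$, has nine elements. The seven positions $\{0,2,4,5,6,8,10\}$ are enough, because they contain

$$(4,5,6),\quad(0,2,4),\quad(2,5,8),\quad(0,4,8),\quad(0,5,10).$$

Choosing a good sample is thus a problem in additive combinatorics. One might hope to avoid that problem by using hashing, random projections, or some other encoding. Our main theorem shows that with one more word in the query, every encoding must solve it.

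## 2. Applications

### 2.1 Collocations with Arbitrary Gaps

Here $\mathcal D=G^m$. Each tuple of positions covers $N$ patterns, so a cover has $\prod_i|S_i|\ge N^{m-1}$. Conversely, independent random sets of density $p$ miss a given pattern with probability at most $\exp(-p^mN)$. For fixed $m$, it follows that $\tau(G^m)$ is $N^{1-1/m}$ up to a logarithmic factor.

### 2.2 Annotated Corpora

A query may impose two conditions on one token, such as a lemma and a part of speech, each with its own postings. Doubling the last slot of $\mathcal D$ gives the $(m+1)$-way family

$$\mathcal D^+=\{(\delta_1,\dots,\delta_m,\delta_m):\delta\in\mathcal D\}.$$

### 2.3 Evenly Spaced Words

Skip-grams with a common gap, and periodic events in a log, give the family

$$\mathcal E_m=\{(0,d,\dots,(m-1)d):d\in\mathbb Z_N\}.$$

Let $F_m(N)$ be the size of the smallest set of integers containing an $m$-term arithmetic progression of every common difference $1,\dots,N$. Put

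$$\kappa_m=\lim_{N\to\infty}\frac{\log F_m(N)}{\log N}.$$

The **arithmetic Kakeya conjecture** of Katz and Tao asserts that $\kappa_m\to1$. It implies that Besicovitch sets have full upper Minkowski dimension in every $\mathbb R^n$ (see Green and Ruzsa 2019).

## 3. Outline of Results

The lower bounds for $m$-way queries assume that

$$m\ge2,\qquad \epsilon\le\tfrac12\,4^{-m},\qquad \epsilon^2N\ge5. \tag{3}$$

Let $\mathcal D^-$ be obtained by deleting the last coordinate of each pattern in $\mathcal D$. By symmetry, any other coordinate could be deleted instead.

**Theorem 1 (Sampling is optimal up to one word).** *Assume (3). For every finite abelian group $G$ and every nonempty $\mathcal D\subseteq G^m$,*

$$\frac{\tau(\mathcal D^-)}{30\,m\ln(4|\mathcal D|)}\ \le\ s_\epsilon(\mathcal D)\ \le\ \lceil3/\epsilon^2\rceil\,\tau(\mathcal D). \tag{4}$$

*For arbitrary offsets,*

$$s_\epsilon(G^m)\ \ge\ 10^{-4}\,N\,(\epsilon^2N)^{-1/(m-1)}. \tag{5}$$

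*Both lower bounds hold even if the estimator is given the last word's complete postings.*

Note that $(\mathcal D^+)^-=\mathcal D$, $\tau(\mathcal D^+)\le2\tau(\mathcal D)$, and $|\mathcal D|\le N^m$. For annotated queries, the two sides of (4) therefore nearly meet.

**Corollary 1.** *Fix $m$ and $\epsilon$, and assume (3) with $m+1$ in place of $m$. For every nonempty $\mathcal D\subseteq G^m$, the optimal sketch size $s_\epsilon(\mathcal D^+)$ equals $\tau(\mathcal D)$ up to a factor $O(\log N)$.*

For evenly spaced words, fix any $0<\epsilon_m\le\frac124^{-m}$, and define

$$\alpha_m=\liminf_{N\to\infty}\frac{\log s_{\epsilon_m}(\mathcal E_m)}{\log N}.$$

**Theorem 2.** *For every $m\ge3$, we have $\kappa_{m-1}\le\alpha_m\le\kappa_m$. Hence $\alpha_m\to1$ if and only if the arithmetic Kakeya conjecture holds.*

Could $\mathcal D^-$ be replaced by $\mathcal D$ in (4)? Our last theorem shows that it cannot. Let

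$$\beta=\tfrac12\ \text{ if }G=\mathbb Z_2^r,\qquad \beta=\frac{\log(27/4)}{\log27}=0.5793\ldots\ \text{ otherwise}.$$

**Theorem 3.** *Let $2\le k\le f\le N$ be integers. Three words with margins $|P_i|\le f$ can be sketched separately, in an expected $O(k\log^3f\log N)$ bits each, so that for every $\delta\in G^3$,*

$$\mathrm E\bigl(\hat a-a(\delta)\bigr)^2=O\!\left(\frac{f^3\log^5f}{k^{1/\beta}}\right). \tag{6}$$

*In particular, $s_\epsilon(G^3)=O\bigl((N/\epsilon^2)^\beta\log^7N\bigr)$ for $0<\epsilon<1$.*

When $G=\mathbb Z_2^r$ and (3) holds, Theorem 3 matches (5) in both $N$ and $\epsilon$, up to logarithmic factors. Thus each end of (4) is attained, up to such factors, by some family. Table 1 collects the exponents.

**Table 1**
Exponent of $N$ in the sketch size, for fixed $m$ and sufficiently small fixed $\epsilon$.

| Query | Sampling achieves | Lower bound for all sketches | Best upper bound here |
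|---|---|---|---|
| $m$ words, arbitrary offsets | $1-\frac1m$ | $1-\frac1{m-1}$ | $1-\frac1m$ |
| The same, with one slot doubled | $1-\frac1m$ | $1-\frac1m$ | $1-\frac1m$ |
| $m$ words, evenly spaced | $\kappa_m$ | $\kappa_{m-1}$ | $\kappa_m$ |
| Three words, arbitrary offsets in $\mathbb Z_N$ | $2/3$ | $1/2$ | $0.5794$ |
| Three words, arbitrary offsets in $\mathbb Z_2^r$ | $2/3$ | $1/2$ | $1/2$ |

## 4. From Sketches to Samples

This section proves Theorem 1. We first assign sampling probabilities to an arbitrary encoder. We then show that an accurate sketch forces the resulting samples to overlap.

Here postings are written as sign vectors, with $x_i(j)=+1$ exactly when $j\in P_i$. Information is measured in nats. A sign with mean $b$ has Kullback–Leibler (KL) divergence between $b^2/2$ and $b^2$ from a uniform sign. The lower bound is Pinsker's inequality, and the upper bound is the $\chi^2$ bound.

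### 4.1 The Sampling Probabilities of an Encoder

Let $K:\{\pm1\}^G\to\{0,1\}^k$ be any function, and let $x$ be uniform. For $j\in G$ and $H\subseteq G\setminus\{j\}$, define

$$v(j,H)=\mathrm E\Bigl[\mathrm E\bigl(x(j)\mid K(x),\,x|_H\bigr)^2\Bigr].$$

This number lies in $[0,1]$. By Jensen's inequality, it does not decrease when $H$ grows. Let $w(j)$ be its average over a uniformly random subset $H$ of $G\setminus\{j\}$.

**Lemma 1.** $\sum_jw(j)\le3k$.

*Proof.* Give the positions independent uniform labels $t_j\in[0,1]$, and let $H_j$ be the set of positions with labels below $t_j$. The bits of $x$ are independent. For fixed labels, the chain rule therefore gives

$$k\ln2\ \ge\ I(x;K)=\sum_jI\bigl(x(j);\,K,x|_{H_j}\bigr)\ \ge\ \frac12\sum_jv(j,H_j).$$

Given $t_j$, each other position belongs to $H_j$ independently with probability $t_j$. If $t_j\ge1/2$, monotonicity shows that the conditional mean of $v(j,H_j)$ is at least $w(j)$. Averaging over the labels yields $k\ln2\ge\frac14\sum_jw(j)$. ∎

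### 4.2 A Planted Association

Put $q=m-1$, and fix $\rho$. Let $w_1,\dots,w_q$ be the sampling probabilities of the first $q$ encoders. They depend on $\rho$ but not on the query. Their overlap at $\delta$ is

$$W_\rho(\delta)=\sum_{j\in G}\prod_{i=1}^qw_i(j+\delta_i).$$

For a given $\delta$ and $\theta\in[0,1]$, define a distribution $\mathbb P_\theta$ as follows.

1. Choose $x_1,\dots,x_q$ independently and uniformly. Let $z(j)=\prod_{i\le q}x_i(j+\delta_i)$.
2. Choose $H\subseteq G$ by including each position independently with probability $2^{-q}$.
3. Choose independent signs $\eta(j)$, with mean $\theta$ for $j\in H$ and mean $0$ otherwise.
4. Let $y(j)=z(j)\eta(j)$, and set $x_m(j+\delta_m)=y(j)$.

Write $\mathbf K=(K_1,\dots,K_q)$.

**Lemma 2.** *The KL divergence of the law of $(\mathbf K,y,H)$ under $\mathbb P_\theta$ from its law under $\mathbb P_0$ is at most $2^{-q}\theta^2W_\rho(\delta)$.*

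*Proof.* Fix $H$. Under both distributions, $y$ is uniform and $\mathbf K$ has the same law. Under $\mathbb P_0$ they are independent. The divergence is therefore the average over $H$ of $I(\mathbf K;y)$, computed under $\mathbb P_\theta$. The entries of $y$ outside $H$ are independent of everything else and contribute nothing.

For $j\in H$, let $B_{ij}$ be the restriction of $x_i$ to $(H\setminus\{j\})+\delta_i$. Apply the chain rule to the entries of $y|_H$, in any order. The entries preceding $y(j)$ are functions of $B_{1j},\dots,B_{qj}$ and of independent noise. Hence

$$I(\mathbf K;y)\le\sum_{j\in H}I\bigl(y(j);\,\mathbf K,B_{1j},\dots,B_{qj}\bigr). \tag{7}$$

Each pair $(K_i,B_{ij})$ is a function of $x_i$ alone. Conditioning on these pairs thus leaves $x_1,\dots,x_q$ independent, and the conditional mean of $y(j)$ is

$$\theta\prod_{i\le q}\mathrm E\bigl(x_i(j+\delta_i)\mid K_i,B_{ij}\bigr).$$

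The factors are independent. Consequently, the $j$th term of (7) is at most

$$\theta^2\prod_{i\le q}v_i\bigl(j+\delta_i,\ (H\setminus\{j\})+\delta_i\bigr). \tag{8}$$

It remains to average over $H$, which appears in all $q$ factors. To separate them, write $H\setminus\{j\}=H_1\cap\dots\cap H_q$, where the $H_i$ are independent uniform subsets of $G\setminus\{j\}$. Replacing $H\setminus\{j\}$ by $H_i$ in the $i$th factor can only increase it. The mean of (8) is therefore at most $\theta^2\prod_iw_i(j+\delta_i)$.

Finally, the event $j\in H$ has probability $2^{-q}$ and is independent of $H\setminus\{j\}$. Summing over $j$ proves the lemma. ∎

### 4.3 Accuracy Forces Overlap

From now on, take $\theta=2\cdot4^m\epsilon$. By (3), $\theta\le1$.

**Lemma 3.** *Assume (3). For an $\epsilon$-accurate sketch and every $\delta\in\mathcal D$,*

$$\Pr_\rho\bigl(W_\rho(\delta)\ge\theta^{-2}\bigr)\ge0.4.$$

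*Proof.* Under $\mathbb P_\theta$, the columns $\bigl(x_i(j+\delta_i)\bigr)_{i\le m}$ are independent over $j$. A column takes the value $(b_1,\dots,b_m)$ with probability

$$2^{-m}\bigl(1+2^{-q}\theta\,b_1\cdots b_m\bigr). \tag{9}$$

So $a(\delta)$ is binomial. Its mean is $2^{-m}N$ under $\mathbb P_0$, and $(2^{-m}+4\epsilon)N$ under $\mathbb P_\theta$. By Chebyshev's inequality, it deviates from its mean by $\epsilon N$ or more with probability at most $1/(4\epsilon^2N)\le0.05$.

Comparing $\hat a$ with $(2^{-m}+2\epsilon)N$ thus identifies the distribution, with error probability at most $0.15$ in each case. This test uses only $\rho$, $\mathbf K$ and $y$, even if the estimator sees all of $P_m$.

The total variation distance between the two laws in Lemma 2 therefore averages at least $0.7$ over $\rho$. It must be at least $1/2$ with probability at least $0.4$. For such $\rho$, Pinsker's inequality and Lemma 2 give $2^{-q}\theta^2W_\rho(\delta)\ge1/2$. Since $q\ge1$, the lemma follows. ∎

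### 4.4 Constructing the Cover

Start with an $\epsilon$-accurate sketch of size $k$. Draw $\rho$. For each $i\le q$ and each position $j$, independently put $j$ in $S_i$ with probability $w_i(j)$. By Lemma 1, the expected total size is at most $3qk$.

Given $\rho$, the events "$j+\delta_i\in S_i$ for all $i\le q$" are independent over $j$. The sets thus fail to cover $(\delta_1,\dots,\delta_q)$ with probability at most $e^{-W_\rho(\delta)}$. By Lemma 3, they cover it with overall probability at least $0.4(1-e^{-1})>1/4$.

Take the slot-by-slot union of $t=\lceil4\ln(4|\mathcal D|)\rceil$ independent draws. Some pattern of $\mathcal D^-$ remains uncovered with probability at most $|\mathcal D|e^{-t/4}\le1/4$. The total size exceeds $6qkt$ with probability at most $1/2$. Hence

$$\tau(\mathcal D^-)\le6qkt\le30\,mk\ln(4|\mathcal D|).$$

Together with (2), this proves (4).

For (5), average over $\rho$ and a uniform $\delta\in G^m$. Lemmas 1 and 3 give

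$$N\left(\frac{3k}{N}\right)^{m-1}\ \ge\ \mathrm E\,W_\rho(\delta)\ \ge\ \frac{0.4}{\theta^2}=\frac1{10\cdot16^m\epsilon^2}.$$

Because $3\,(10\cdot16^m)^{1/(m-1)}\le7680$, inequality (5) follows. This completes the proof of Theorem 1. ∎

### 4.5 Margins, Disjoint Postings, and the Sampling Baseline

Knowing the margins does not change the exponents in Table 1, since appending $|P_i|$ to a sketch costs only $O(\log N)$ bits.

In an actual text, distinct words occupy distinct positions. This restriction does not change the exponents for arbitrary or even spacing either. Replace $P_i\subseteq\mathbb Z_N$ by $mP_i+(i-1)\subseteq\mathbb Z_{mN}$, and $\delta_i$ by $m\delta_i+(i-1)$. The postings become disjoint, while the count and even spacing are preserved. The accuracy parameter becomes $\epsilon/m$.

We can also verify the baseline that Theorem 3 improves. Assume (3), and suppose each word stores its bits at $k$ random positions chosen independently of the data. By (9), any $m-1$ bits of a column are uniform and independent. The stored bits therefore have the same law under $\mathbb P_0$ and $\mathbb P_\theta$, unless the positions cover $\delta$.

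By the proof of Lemma 3, each $\delta$ must then be covered with probability at least $0.7$. Averaging over $\delta\in G^m$ gives $N(k/N)^m\ge0.7$. Every such scheme for arbitrary offsets thus needs $\Omega(N^{1-1/m})$ bits.

## 5. Evenly Spaced Words

We first check that $\kappa_m$ exists. If $A_1$ and $A_2$ attain $F_m(N_1)$ and $F_m(N_2)$, then $A_1+N_1A_2$ contains progressions of every difference up to $N_1N_2$. Thus $F_m$ is nondecreasing and submultiplicative, and the limit exists.

**Lemma 4.** $F_m(N)/m\le\tau(\mathcal E_m)\le mF_m(N)$.

*Proof.* For the upper bound, reduce an optimal set of integers modulo $N$, and use it in every slot.

For the lower bound, take an optimal cover. Let $A$ consist of the integers in $[0,mN)$ whose residues lie in some $S_i$. Then $|A|\le m\tau(\mathcal E_m)$. For each $1\le d\le N$, the cover supplies a starting point $0\le j<N$, and all of $j,j+d,\dots,j+(m-1)d$ lie in $A$. ∎

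Since $\mathcal E_m^-=\mathcal E_{m-1}$, Theorem 1 gives, under (3),

$$\frac{F_{m-1}(N)}{30\,m^2\ln(4N)}\ \le\ s_\epsilon(\mathcal E_m)\ \le\ m\lceil3/\epsilon^2\rceil F_m(N).$$

Taking logarithms and letting $N\to\infty$ proves Theorem 2. ∎

Known results in additive combinatorics now become statements about sketches. Katz and Tao (1999) consider a finite set of integer pairs $(u,v)$ on which each of $u$, $v$ and $u+v$ takes at most $n$ values. They prove that $u-v$ takes at most $n^{11/6}$ values. Applying this to the endpoints of three-term progressions gives $\kappa_3\ge6/11$. Therefore

$$\alpha_m\ge6/11\qquad\text{for all }m\ge4.$$

In the other direction, Green and Ruzsa (2019) prove that $\kappa_m\le1-c/\log\log m$ for large $m$, with an absolute constant $c>0$. Comparing with (5), we see that long evenly spaced patterns admit polynomially smaller sketches than patterns with arbitrary gaps.

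## 6. An Improvement Based on Sampling Over Frequencies

This section proves Theorem 3. A shift changes the phases of the Fourier coefficients but leaves the frequencies in place. Samples of frequencies can therefore be coordinated without knowing $\delta$.

There are two difficulties. A few large coefficients may dominate the variance. In addition, we need many zero-sum triples from few stored frequencies, and these triples must be nearly uncorrelated. Sections 6.2 and 6.3 address these difficulties in turn.

### 6.1 The Association as a Mean

Postings are now written as $0/1$ vectors. Let $\chi_\xi$ be the character indexed by $\xi$ in the dual group. For $g:G\to\mathbb C$, put

$$\tilde g(\xi)=\sum_jg(j)\overline{\chi_\xi(j)},\qquad\text{so that}\qquad\mathrm E_\xi|\tilde g(\xi)|^2=\|g\|_2^2.$$

Let $Z$ be the group of frequency triples with $\xi_1+\xi_2+\xi_3=0$. Fourier inversion gives

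$$\sum_j\prod_{i=1}^3g_i(j+\delta_i)=\mathrm E_{\xi\in Z}\,\Phi(\xi),\qquad\Phi(\xi)=\prod_{i=1}^3\tilde g_i(\xi_i)\chi_{\xi_i}(\delta_i). \tag{10}$$

### 6.2 Splitting a Word into Levels

**Lemma 5.** *Let $x\in\{0,1\}^G$ have at most $f$ ones, and let $2\le k\le f$. Then $x=\sum_Rg^R$, where $R$ ranges over the powers of two in $[1,f)$, and each $g=g^R$ has the following properties.*

1. *$\|g\|_2^2\le4f$, $\ \|g\|_\infty^2\le4f/k$, and $\|\tilde g\|_\infty^2\le6Rf$.*
2. *Outside a set $\Gamma$ of at most $2N/R$ frequencies, $\tilde g=\tilde\sigma$, where $\sigma$ has at most $2k$ nonzero entries and $\|\sigma\|_1\le2k\sqrt f$.*

*Proof.* For each power of two $R\ge2$, run the following procedure, starting from $r=x$. Look for a unit vector $e$ of either of two kinds:

- a point mass with $|\langle r,e\rangle|^2>f/k$;
- a normalized character $\chi_\xi/\sqrt N$ with $|\langle r,e\rangle|^2>Rf/N$.

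If one exists, subtract $\langle r,e\rangle e$ from $r$ and repeat.

Each step reduces $\|r\|_2^2$ by $|\langle r,e\rangle|^2$. There are thus at most $k$ steps of the first kind and $N/R$ of the second, and every coefficient has modulus at most $\sqrt f$. The final residual $r^R$ satisfies

$$\|r^R\|_2^2\le f,\qquad\|r^R\|_\infty^2\le f/k,\qquad\|\tilde r^R\|_\infty^2\le Rf.$$

When $R\ge f$, no step is taken and $r^R=x$. Set $r^1=0$ and $g^R=r^{2R}-r^R$. The sum telescopes to $x$, and the triangle inequality gives property 1.

For $R\ge2$, we have $g^R=(x-r^R)-(x-r^{2R})$. This is a combination of at most $2k$ point masses and $2N/R$ characters, which gives property 2. For $R=1$, take $\sigma=0$ and let $\Gamma$ contain every frequency. ∎

Property 2 makes the higher levels cheap to sample. Given a shared random list of frequencies, the word stores $\sigma$, together with the pairs $(\xi,\tilde g(\xi))$ for listed frequencies in $\Gamma$. This determines $\tilde g$ on the whole list. If the list has $O(kR)$ entries, each uniformly distributed, the expected storage is $O(k)$ numbers.

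### 6.3 Coordinating the Frequencies

We use a family $V_n$ of triples of sets $(A_1,A_2,A_3)$. Each $A_i$ has $L_n$ possible values.

- If $G=\mathbb Z_2^r$, take all $A_1,A_2\subseteq\{1,\dots,n\}$, and let $A_3$ be their symmetric difference. Then $L_n=2^n$ and $|V_n|=4^n$.
- Otherwise, take all ordered partitions of $\{1,\dots,3n\}$ into three sets of size $n$. Then $L_n=\binom{3n}n\le(27/4)^n$. Also $|V_n|\ge27^n/(3n+1)^2$, because $|V_n|$ is the largest trinomial coefficient.

In both cases,

$$L_0=1,\qquad2L_n\le L_{n+1}\le7L_n,\qquad|V_n|\ge L_n^{1/\beta}/(3n+1)^2. \tag{11}$$

To accommodate unequal levels, enlarge the family to $V=V_n\times\{1,\dots,J_1\}\times\{1,\dots,J_2\}$. Draw independent uniform frequencies $\omega_l$ (one for each element of the ground set), $\phi_p$ for $p\le J_1$, and $\psi_{p'}$ for $p'\le J_2$. To the element $v=(A_1,A_2,A_3,p,p')$, assign

$$\xi_1(v)=\phi_p+\sum_{l\in A_1}\omega_l,\qquad\xi_2(v)=\psi_{p'}+\sum_{l\in A_2}\omega_l,\qquad\xi_3(v)=-\xi_1(v)-\xi_2(v).$$

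These three frequencies depend only on the respective **labels** $(A_1,p)$, $(A_2,p')$ and $(A_3,p,p')$. The numbers of labels in the three slots are

$$I_1=L_nJ_1,\qquad I_2=L_nJ_2,\qquad I_3=L_nJ_1J_2.$$

Within a slot, all labels occur equally often.

**Lemma 6.** *The average $Y=|V|^{-1}\sum_v\Phi(\xi(v))$ is unbiased for $\mathrm E_Z\Phi$, and*

$$\mathrm{Var}(Y)\le\frac{\mathrm E|\Phi|^2}{|V|}+\sum_{i=1}^3\frac{\mathrm E\,\bigl|\mathrm E(\Phi\mid\xi_i)\bigr|^2}{I_i}. \tag{12}$$

*If $n=0$, the term $i=3$ may be omitted.*

*Proof.* Add one uniform frequency to all the $\phi_p$, and another to all the $\psi_{p'}$. This preserves their joint law and every difference $\Delta=\xi(v')-\xi(v)$. Thus $\xi(v)$ is uniform on $Z$ and independent of $\Delta$. In particular, $Y$ is unbiased.

Now fix $v\ne v'$. The difference $\Delta$ is a sum of independent uniform frequencies, each multiplied by one of the vectors

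$$\pm(1,-1,0),\qquad\pm(1,0,-1),\qquad\pm(0,1,-1).$$

There is one term for each ground element whose membership changes between $v$ and $v'$. There is also a term in direction $(1,0,-1)$ if $p$ changes, and one in direction $(0,1,-1)$ if $p'$ changes. The $i$th labels agree exactly when every term has coefficient zero in coordinate $i$.

Any two of the three directions form a basis for the integer triples with sum zero. If two directions occur, $\Delta$ is therefore uniform on $Z$. In that case $\xi(v)$ and $\xi(v')$ are independent.

Otherwise, only one direction occurs, and exactly one label agrees, say the $i$th. Then $\Delta$ is uniform on $\{\Delta\in Z:\Delta_i=0\}$. The two triples are conditionally independent given $\xi_i$, so the covariance of their $\Phi$ values is at most $\mathrm E|\mathrm E(\Phi\mid\xi_i)|^2$.

The pairs sharing label $i$ form a fraction at most $1/I_i$ of all ordered pairs. Adding the diagonal pairs gives (12). When $n=0$, the third label determines $v$, so no distinct pair shares it. ∎

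### 6.4 Choosing the Sample Sizes

Split each word by Lemma 5, and consider one triple of pieces $g_1,g_2,g_3$. Rename the slots so that their levels satisfy $R_1\le R_2\le R_3$.

Since $\xi_2$ and $\xi_3$ are independent and uniform,

$$\mathrm E|\Phi|^2\le6R_1f\,(4f)^2=96R_1f^3. \tag{13}$$

Next, let $h(j)=g_2(j+\delta_2)g_3(j+\delta_3)$. The convolution formula gives

$$\bigl|\mathrm E(\Phi\mid\xi_1)\bigr|=|\tilde g_1(\xi_1)|\,|\tilde h(-\xi_1)|,$$

and $\|h\|_2^2\le(4f/k)(4f)$. The same argument applies in each slot, so

$$\mathrm E\bigl|\mathrm E(\Phi\mid\xi_i)\bigr|^2\le96R_if^3/k. \tag{14}$$

Choose the largest $n$ with $L_n\le\max(1,kR_2/R_3)$, and write $L=L_n$. By (11), $kR_2/(7R_3)\le L\le k$ and $n\le\log_2k$. Set

$$J_1=\lceil k/L\rceil,\qquad J_2=J_1R_2/R_1.$$

Then $k\le LJ_1\le2k$, and $I_3=(LJ_1)^2R_2/(LR_1)$. It follows that

$$kR_i/R_1\ \le\ I_i\ \le\ 28\,kR_i/R_1. \tag{15}$$

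The lower bound for $i=3$ uses $L\le kR_2/R_3$. This can fail only when $n=0$, and then Lemma 6 does not need that bound. Finally, because $1/\beta\le2$ and $L\le k$,

$$|V|\ \ge\ \frac{L^{1/\beta}(k/L)^2}{(3n+1)^2}\ \ge\ \frac{k^{1/\beta}}{(3n+1)^2}. \tag{16}$$

### 6.5 The Variance and the Storage

For this triple of pieces, average $R_1$ independent copies of $Y$. By (12)–(16), the variance is at most

$$\frac{96(3n+1)^2f^3}{k^{1/\beta}}+\frac{288f^3}{k^2}=O\!\left(\frac{f^3\log^2f}{k^{1/\beta}}\right).$$

Word $i$ is asked for at most $R_1I_i\le28kR_i$ frequencies, each uniformly distributed. By Section 6.2, it stores $O(k)$ numbers in expectation. Neither the lists nor the stored numbers depend on $\delta$ or on the other words.

Use independent randomness for each of the $\lceil\log_2f\rceil^3$ triples of levels. Add the estimates and take the real part. By (10), the result is unbiased for $a(\delta)$, with variance bounded as in (6).

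All stored numbers are polynomially bounded in $N$. Rounding them to $O(\log N)$ bits changes the estimate by at most $1$, which is absorbed in (6). This proves the first assertion of Theorem 3.

For the second, take $f=N$ and $k=\lceil(CN\epsilon^{-2}\log^5N)^\beta\rceil$, with $C$ a sufficiently large constant. If $k>N$, store the postings in full. Otherwise, (6) shows that the error exceeds $\epsilon N$ with probability at most $0.05$. Discard any encoding whose length exceeds $100$ times the bound on its expectation. This adds at most $0.03$ to the failure probability and gives the stated bound on $s_\epsilon(G^3)$. ∎

## 7. Related Work: Comparison with Earlier Sketches

### 7.1 Aligned Postings

Li and Church (2007) treat the case $\mathcal D=\{0\}$, where a cover needs only one position per word. Pagh, Stöckel, and Woodruff (2014) prove nearly matching bounds for summaries of aligned intersections. In that setting, accuracy $\epsilon N$ costs $O(\epsilon^{-2})$ bits. By (5), unknown offsets force polynomial growth in $N$ as soon as there are three words.

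### 7.2 Two Strings under Shifts

Crouch and McGregor (2011) and Golan et al. (2020) construct sketches for the Hamming distance between two strings under cyclic shifts. Andoni et al. (2013) prove a lower bound for a restricted class of linear sketches, in terms of the number of divisors of $N$. Uznański (2026) uses Fourier samples to approximate Hamming distances in a stream.

These papers concern two strings, and we claim no improvement for that case. For three or more words, we know of no earlier polynomial lower bound for general sketches, and no earlier improvement on sampling over positions.

### 7.3 Sources of the Techniques

Two results are close in spirit to Theorem 1. Bavarian, Gavinsky, and Ito (2014) characterize the value of a two-party source of correlated randomness by the size of the colliding sets it can produce. Kallaugher, Kapralov, and Price (2018) prove that sampling is optimal for sketching subgraph counts in bounded-degree graphs, using random vertex labels. Theorem 1 applies to every family of offsets, including structured families whose best cover is unknown.

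The chain-rule method is standard in distributed estimation; see Hadar et al. (2019) for correlations. Lemma 1 is a form of the area argument in coding theory (Ashikhmin, Kramer, and ten Brink 2004). A different connection between arithmetic Kakeya sets and algorithms appears in the linear hashing bounds of Bakshi et al. (2026).

Sampling coefficients according to their squared magnitude follows work on inner product sketches (Daliri et al. 2024). The procedure in Lemma 5 is matching pursuit (Mallat and Zhang 1993). The partition family in Section 6.3 is Ruzsa's example for sums and differences, discussed by Katz and Tao (1999).

## 8. Conclusion

When offsets are unknown and the allowed error is a sufficiently small constant fraction of $N$, every sketch for $m$ words yields a sampling scheme for $m-1$ of them. For every offset family with a doubled slot, this determines the optimal size up to a logarithmic factor. It also makes the limiting cost of evenly spaced skip-grams equivalent to the arithmetic Kakeya problem. For three words at arbitrary offsets, sampling over frequencies is polynomially better than sampling over positions, and it is optimal up to logarithmic factors on $\mathbb Z_2^r$.

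We have not determined every exponent. For three words at arbitrary offsets in $\mathbb Z_N$, it lies between $1/2$ and $0.5794$. For $m\ge4$, it lies between $1-1/(m-1)$ and $1-1/m$. Our lower bounds use dense postings, and relative error for rare co-occurrences remains a separate question.
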